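# Space Lower Bounds for α-Perfect Hashing with Limited Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $h:[n]\to[k]$ is $\alpha$-perfect for a set of $k$ keys if at least $\alpha k$ of them share their value with no other. Song and Telatar introduced this relaxation of minimal perfect hashing and gave schemes that use unlimited common randomness. We prove lower bounds for schemes that have little or none. Let $k$ be large, $n\ge k^2$ and $\alpha>1/e$. Without common randomness, random coding uses about $K+B$ bits, where $K=kD(\alpha\|1/e)$ and $B=\log\log n$. We show that every deterministic fixed-length scheme needs $\max\{K,B\}+\min\{K,B\}/(1+e)-O(\log k)$ bits. Up to the factor $1/(1+e)$, this extends the Fredman–Komlós bound from $\alpha=1$ to every $\alpha>1/e$, the whole range in which such a bound can hold. We then show that, for fixed $\alpha$, expected length $K+o(k)$ is possible if and only if at least $\log\log n-o(k)$ common random bits are available. Finally, when the common randomness falls short of $\log\log n$ by $\omega(k)$ bits, we determine the optimal expected length to within $o(k)$. It is attained by an encoder that privately randomizes between perfect hashing and sending only a flag.

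## I. Introduction

In minimal $\alpha$-perfect hashing [1], an encoder receives a set $\mathcal A\subset[n]$ of $k$ keys. It must describe a function $h:[n]\to[k]$ under which at least $\alpha k$ of these keys are *isolated*, meaning that they collide with no other key of $\mathcal A$. The case $\alpha=1$ is minimal perfect hashing. In massive random access, the keys are the active users, the values are transmission slots, and the description is the schedule broadcast by the base station [2].

Song and Telatar [1] give two schemes for this problem. The first randomizes between perfect hashing and a uniformly random function, which isolates about $k/e$ keys at no cost. Its space is linear in $\alpha$ above $1/e$. The second is based on sampling and beats this linear tradeoff. Both assume that the encoder and decoder share an infinite random list of functions, independent of the keys.

For perfect hashing, the price of dropping this assumption is classical. Fredman and Komlós [3] showed that a deterministic fixed-length description takes $k\log e+\log\log n\pm O(\log k)$ bits; see also [4], [5]. Each term alone follows by counting. The substance of their theorem is that the two terms add, so the bits spent on a large universe cannot be reused to avoid collisions.

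In this paper, we ask how much of this survives when collisions are allowed, and whether the gains in [1] can be had without common randomness.

One might try to repeat the proof for perfect hashing. Choose $k-2$ keys at random, so that few of the decoder's functions remain injective, and add two keys on which all of those functions agree. For $\alpha<1$, however, one collision does no harm. We must force linearly many, and the keys that spoil one function may improve others. For a different relaxation, with bounded loads, Frei and Wehner [6] prove the two counting bounds separately and remark that it is unclear how to generalize the method of [3].

The closest earlier work is that of Chakraborty *et al.* [7] and Bhandari and Radhakrishnan [8], on families in which some function maps each large set *onto* its range. From them we take the plan of adding keys in rounds and disabling the exceptional functions in each round. They track the number of occupied values. That statistic cannot help when $\alpha<1-1/e$, because a random function already occupies about $(1-1/e)k$ values. We instead begin with duplicated keys and separate them gradually, using an entropy inequality to limit the effect on other functions.

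### A. Main Results

Let
$$K=kD(\alpha\|1/e),\qquad B=\log\log n,\qquad B_s=(B-s)^+,$$
with $K=0$ for $\alpha\le1/e$. All results assume that $n\ge k^2$ and that $k$ exceeds an absolute constant. With unlimited common randomness, a first-moment calculation identifies $K$ as the cost, up to $O(\log k)$. Our subject is what must be paid beyond it.

Let $N^*$ be the least size of a family that contains an $\alpha$-perfect function for every $k$-set. Our main result, Theorem 1, states that for $0<\alpha\le 1$,
$$\max\{K,B\}+\frac{\min\{K,B\}}{1+e}-O(\log k)\ \le\ \log N^*\ \le\ K+B+O(\log k).$$
Counting gives only the maximum of the two costs. We show that more than a quarter of the smaller cost must be paid in addition. In particular, families of size $k^{O(1)}\log n$ exist if and only if $\alpha\le 1/e+O(\sqrt{\log k/k})$.

Theorem 1 contains a second lower bound, which becomes tight as $\alpha\to1$. For example, at $\alpha=0.9$ the quantity $\log N^*-\log\log n$ lies between $0.67k$ and $0.90k$.

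We then consider expected length and expected collisions, as in [1], with $s$ bits of common randomness and private coins at the encoder. For fixed $\alpha>1/e$, Theorem 2 shows that length $K+o(k)$ is achievable exactly when $B_s=o(k)$.

When $B_s/k\to\infty$, Theorem 3 gives the optimal length as
$$\alpha\,(k\log e+B_s)\pm o(k).$$
If each key may also toss its own coins, as in ALOHA, the optimum becomes
$$\lambda_k(\alpha)\,(k\log e+B_s)\pm o(k),\qquad \lambda_k(\alpha)=\Big(\frac{\alpha-\alpha_k}{1-\alpha_k}\Big)^+,$$
where $\alpha_k=(1-1/k)^{k-1}\to1/e$. Both errors are $O(\log k)$ once $B_s\ge k^2$. In this regime the linear tradeoff that serves as the baseline in [1] is optimal, and the gain from sampling disappears.

### B. Notation

Logarithms and information measures are in base 2, and $(x)^+=\max\{x,0\}$. For numbers $a,p\in[0,1]$, $D(a\|p)$ is the binary divergence. If $X\sim\mu$, then $h\mu$ denotes the distribution of $h(X)$. We call hash values *bins*. All constants hidden in $O(\cdot)$ are absolute.

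## II. Problem Formulation

Let $\sigma(\mathcal A,h)$ be the number of keys of $\mathcal A$ that $h$ isolates. A family of functions $[n]\to[k]$ is *$\alpha$-perfect* if every $k$-set $\mathcal A$ has $\sigma(\mathcal A,h)\ge\alpha k$ for some member $h$. We write $N^*(n,k,\alpha)$ for the least size of such a family. The optimal deterministic fixed-length scheme uses $\lceil\log N^*\rceil$ bits.

If $\alpha>0$, no $k$ keys can agree on all $N$ members of an $\alpha$-perfect family. Hence
$$n\le k^{N+1},\qquad\text{and so}\qquad \log N^*\ge B-O(\log k).\tag{1}$$

A *scheme with $s$ bits of common randomness*, for an integer $s\ge0$, has a shared random variable $Z$ that takes at most $2^s$ values. From $\mathcal A$, $Z$ and private coins, the encoder produces a binary string. For each value $z$, the possible strings form a prefix-free set. The decoder maps the string and $z$ to a function $h$. We require $\mathbb E[\sigma(\mathcal A,h)]\ge\alpha k$ for every $\mathcal A$.

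Let $L_s^*(n,k,\alpha)$ be the infimum over such schemes of the largest expected length over all inputs. Removing the restriction on $Z$ gives the model of [1].

We define $\tilde L_s^*(n,k,\alpha)$ in the same way for decoders with *local coins*. Such a decoder assigns to each key a distribution on $[k]$, and the keys draw their bins independently.

A *description* $i$ consists of a value $z_i$ of $Z$ and a string that can be sent with it. We write $\ell_i$ for the length of the string and $h_i$ for the decoded function. Kraft's inequality gives
$$\sum_i2^{-\ell_i}\le2^s,\qquad\sum_i\Pr(Z=z_i)\,2^{-\ell_i}\le1.\tag{2}$$
In particular, at most $2^{s+\ell}$ descriptions have length at most $\ell$.

## III. Random Coding and Time Sharing

This section records the upper bounds against which we measure our results. The arguments are standard. They combine random coding, as in [2], [3], with Newman's method of reducing common randomness [9].

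### A. Random Coding

**Lemma 1.** *A uniformly random function is $\alpha$-perfect for a given $k$-set with probability $p\ge2^{-K-O(\log k)}$.*

*Proof:* We may assume $\alpha\ge1/e$. Let $a=\lceil\alpha k\rceil$, increased to $k$ if it equals $k-1$, and let $r=k-a$. The bin loads are independent Poisson(1) variables conditioned to have sum $k$. Therefore
$$p\ge\binom ka e^{-a}(1-1/e)^r\,\Pr(Y_1+\dots+Y_r=r),$$
where the $Y_j$ are independent Poisson(1) variables, each conditioned to differ from 1.

The $Y_j$ have mean 1, finite variance and span 1. By the local limit theorem [10], the last probability is asymptotic to a positive constant times $r^{-1/2}$. It is positive for every $r\ne1$, so it is $\Omega(k^{-1/2})$. The binomial probability in front is at least $2^{-kD(a/k\|1/e)}/(k+1)$. Finally, $kD(a/k\|1/e)\le K+O(\log k)$, because $|a/k-\alpha|\le2/k$. ∎

**Lemma 2.** *We have $\log N^*\le K+B+O(\log k)$ and $L_s^*\le K+B_s+O(\log k)$.*

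*Proof:* For each $z\in[2^s]$, draw an infinite list of independent uniform functions. Let $T_z(\mathcal A)$ be the first position that is $\alpha$-perfect for $\mathcal A$. Put $Q=\lceil2/p\rceil$ and $G_z=\lceil T_z/Q\rceil$. Then $\Pr(G_z>j)\le4^{-j}$, so $\mathbb E[2^{G_z}]\le4$ and
$$\Pr\Big(\sum_zG_z\ge2^{s+1}+k\log n\Big)\le n^{-k}.$$
There are fewer than $n^k$ inputs. We can therefore fix the lists so that, for every $\mathcal A$, the average of $T_z(\mathcal A)$ over $z$ is at most $\bar T=Q\lceil2+k2^{-s}\log n\rceil$.

Let $Z$ be uniform. Divide $T_Z$ by $\bar T$, and send the quotient in unary and the remainder in binary. This costs $\log\bar T+O(1)$ bits on average. When $s=0$, the first $\bar T$ functions form an $\alpha$-perfect family. ∎

### B. Time Sharing

At $\alpha=1$, Lemma 2 gives length $\Lambda+O(\log k)$, where $\Lambda=k\log e+B_s$. The encoder can use this scheme with some probability and announce its choice with one bit. When it declines, the decoder outputs a fixed function. With local coins, the keys instead choose uniform bins, and each is isolated with probability $\alpha_k$. Thus
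$$L_s^*\le\alpha\Lambda+O(\log k),\qquad\tilde L_s^*\le\lambda_k(\alpha)\Lambda+O(\log k).\tag{3}$$

## IV. Hard Inputs via Splitting

We now develop a method for constructing a set on which every available function performs poorly. In this section we assume $1/e<\alpha\le1-1/k$, and we define
$$\tau=\log\frac{(e-1)\alpha}{1-\alpha},\qquad\psi=\log\Big(1+\frac{2^\tau-1}{e}\Big)=\log\frac{1-1/e}{1-\alpha}.$$
Direct calculation gives $K=k(\alpha\tau-\psi)$ and $0<\psi\le\tau\le\log(2k)$. Jensen's inequality gives $\psi\ge\tau/e$. Consequently
$$\frac{\psi}{\tau+\psi}\ge\frac1{1+e},\qquad\frac{K}{\tau+\psi}\le k\,\frac{\tau-\psi}{\tau+\psi}<\frac k2.\tag{4}$$

We work with lists of keys in which some entries are *masked*. A masked entry stands for two copies of one key, which collide under every function. The *score* of a list under $h$ is the number of unmasked entries that share their bin with no other entry, masked or not.

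To *split* a masked entry, we remove its mask and append a new unmasked entry, called its *twin*. We will start with $k-w$ entries, of which $w$ are masked, and split all $w$. If the resulting $k$ entries are distinct, they form a set $\mathcal A$ whose score is $\sigma(\mathcal A,h)$.

Suppose that at most $m$ entries are split together. Let $W$ be the score beforehand, $W'$ the score once their masks are removed, and $W''$ the score once their twins are appended. Appending an entry raises the score by at most one, so
$$W''\le W'+m.\tag{5}$$
If $h$ sends each twin to the bin of its original, then neither is isolated and no other entry changes status. In that case
$$W''=W.\tag{6}$$
We will enforce (6) for those functions on which (5) is too weak.

Three lemmas make this possible. The first shows that each mask lowers our bound on the probability of a high score by a factor $2^{\psi}$, however unbalanced the function is. Like the counting bound in [6], it uses Poissonization.

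**Lemma 3.** *Let a list have $t$ entries, $1\le t\le k$, of which a fixed $u$ are masked. If their bins are i.i.d. with any distribution $\pi$ on $[k]$, then the score $W$ satisfies*
$$\mathbb E[2^{\tau W}]\le8k\,2^{(k-u)\psi}.$$

*Proof:* Let $M=2^\psi$, $v=t-u$ and $c=t/(v/M+u)\in[1,M]$. Put $x=cv/M$ and $y=cu$, so that $x+y=t$.

Replace the numbers of unmasked and masked entries by independent Poisson variables with means $x$ and $y$. The bins become independent, and bin $b$ contributes to the score with probability $x\pi(b)e^{-t\pi(b)}\le x/(et)$. In this model the mean of $2^{\tau W}$ is at most
$$\Big(1+\frac{(2^\tau-1)x}{et}\Big)^k=\Big(\frac{Mx+y}{t}\Big)^k=c^k.$$
Since $j!\le e\sqrt k\,(j/e)^j$ for $0\le j\le k$, the two Poisson variables equal $v$ and $u$ with probability
$$\frac{e^{-t}x^vy^u}{v!\,u!}\ge\frac{c^tM^{-v}}{e^2k}.$$
Conditioning on this event gives $\mathbb E[2^{\tau W}]\le e^2k\,c^{k-t}M^v\le8kM^{k-u}$. ∎

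For a collection $\mathcal S$ of functions, define the *cell* of a key $x$ as
$$\mathcal C_{\mathcal S}(x)=\{y\in[n]:h(y)=h(x)\text{ for all }h\in\mathcal S\}.$$
Twins will be drawn from cells. The second lemma shows that cells are large, even if $\mathcal S$ is chosen after seeing $x$.

**Lemma 4.** *Fix at most $N$ functions, a distribution $\mu$ on $[n]$, and $\phi\in[(2k)^{-k},1]$. With probability at least $1-1/(8k)$, a key $X\sim\mu$ satisfies*
$$\mu(\mathcal C_{\mathcal S}(X))\ge2^{-k^2\phi N}$$
*for every collection $\mathcal S$ of at most $\phi N$ of these functions.*

*Proof:* If $\phi N<1$, then $\mathcal S$ is empty and its cell is $[n]$. Otherwise there are at most $(e/\phi)^{\phi N}$ collections, each with at most $k^{\phi N}$ cells. The cells that violate the bound have total measure at most
$$\big(ek(2k)^k2^{-k^2}\big)^{\phi N}\le1/(8k).\qquad∎$$

Conditioning on a cell can also change the distribution of functions outside $\mathcal S$. The third lemma provides a distribution of keys for which this happens to few functions. Its conclusion is an entropy inequality of Brascamp–Lieb type; see [11] for such inequalities and their variational form.

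**Lemma 5.** *Let $\mathcal F$ be a family of $N$ functions, and let $R=\log n/(2N\log k)$. There is a distribution $\mu$ on $[n]$ with $\max_x\mu(x)\le n^{-1/2}$ such that every distribution $\nu$ on the support of $\mu$ satisfies*
$$R\sum_{h\in\mathcal F}D(h\nu\|h\mu)\le D(\nu\|\mu).$$

*Proof:* Let $\mu$ maximize the continuous function
$$F(\mu)=H(\mu)-R\sum_{h\in\mathcal F}H(h\mu).$$
Comparison with the uniform distribution shows that $F(\mu)\ge\frac12\log n$.

Consider perturbations of $\mu$ within its support. The first-order condition says that
$$-\log\mu(x)+R\sum_h\log\,(h\mu)(h(x))$$
is constant on that support. Averaging over $\mu$ identifies the constant as $F(\mu)$. The sum is nonpositive, so $\mu(x)\le2^{-F(\mu)}\le n^{-1/2}$. Averaging over $\nu$ instead gives
$$F(\mu)=F(\nu)+D(\nu\|\mu)-R\sum_hD(h\nu\|h\mu),$$
and the claim follows from $F(\mu)\ge F(\nu)$. ∎

Finally, suppose that $k$ keys are drawn in sequence. Call a draw *diffuse* if its conditional distribution, given the past, has all masses at most $k^{-3}$. A union bound gives
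$$\Pr(\text{some diffuse draw repeats an earlier key})\le1/k.\tag{7}$$

## V. Space Bounds with Limited Common Randomness

We first split all masked entries at once, which suffices when $B\le K$. We then split them in rounds to handle larger universes. The three theorems follow from these two constructions.

### A. Splitting in One Round

**Lemma 6.** *For $1/e<\alpha\le1-1/k$,*
$$L_s^*\ge K+\frac{\min\{K,B_s\}}{1+e}-O(\log k).$$

*Proof:* Fix a scheme whose expected length is at most $L$ on every input. Let
$$w=\left\lfloor\frac{(\min\{K,B_s\}-4\log k)^+}{\tau+\psi}\right\rfloor,\qquad T=(k-w)\psi.$$
By (4), $w<k/2$. Draw $k-w$ independent uniform keys and mask the first $w$. Let $W_i$ and $W_i'$ be the scores under $h_i$ with and without the masks, and put
$$\mathcal S=\{i:\tau(W_i'+w)-\ell_i>T\}.$$
Split every masked entry, drawing its twin uniformly from its cell with respect to $\{h_i:i\in\mathcal S\}$.

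We claim that the $k$ keys are distinct with probability at least $1/2$. For $w=0$ this follows from $n\ge k^2$. Suppose $w\ge1$, so that $2^{s+(\tau+\psi)w}\le k^{-4}\log n$. By Markov's inequality, Lemma 3 and (2),
$$\mathbb E|\mathcal S|\le\sum_i2^{\tau w-\ell_i-T}\,\mathbb E[2^{\tau W_i'}]\le8k\,2^{s+(\tau+\psi)w}.$$

Every member of $\mathcal S$ has length at most $\tau k$, and there are at most $N=2^s(2k)^k$ such descriptions. Define $\phi$ by $\phi N=64k\,2^{s+(\tau+\psi)w}$. Since $(\tau+\psi)w\le K\le k\log e$, this $\phi$ lies in the range allowed by Lemma 4.

With probability at least $3/4$, we have $|\mathcal S|\le\phi N$ and every masked entry satisfies the conclusion of Lemma 4. All cells used then have measure at least $2^{-k^2\phi N}\ge n^{-64/k}$. Since $\log n\ge k^4$, every draw is diffuse, and (7) proves the claim.

Suppose the keys are distinct and form the set $\mathcal A$. Applying (5) outside $\mathcal S$ and (6) inside it gives
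$$\tau\sigma(\mathcal A,h_i)-\ell_i\le\max\{T,\ \tau W_i-\ell_i\}\quad\text{for every }i.$$
When the scheme is run on $\mathcal A$, the left side has mean at least $\tau\alpha k-L$. By Jensen's inequality,
$$2^{\tau\alpha k-L}\le2^T+\sum_i\Pr(Z=z_i)\,2^{\tau W_i-\ell_i}.$$

By Lemma 3 with $u=w$ and by (2), the right side has mean at most $9k\,2^T$ over the random keys. It is therefore at most $18k\,2^T$ for some outcome with distinct keys. This gives $L\ge K+\psi w-\log(18k)$, and (4) completes the proof. ∎

### B. Splitting in Many Rounds

With several rounds, the twins of one round may bias some functions, which must then be controlled in later rounds. Lemma 5 limits this growth to a factor of about $1/R$ per round. We can afford it because the early rounds have more masks, so by Lemma 3 they start with exponentially fewer functions to control.

**Lemma 7.** *Let $1/e<\alpha\le1-1/k$, $n\ge k^8$ and $w=\lfloor(1-\alpha)k/2\rfloor+1$. Suppose that an integer $m\ge1$ and a real number $\rho$ satisfy*
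$$j\rho\le K-\tau m+(j-1)\psi m\qquad\text{for }1\le j\le J:=\lceil w/m\rceil.\tag{8}$$
*Then $\log N^*\ge B+\rho-O(\log k)$.*

*Proof:* Let $\mathcal F$ be an $\alpha$-perfect family of size $N$. Take $R$ and $\mu$ from Lemma 5, and put $\theta=k^42^{-\rho}$. If $R<k^7\theta$, then $N>2^\rho\log n/(2k^{11}\log k)$, as required. We assume
$$R\ge k^7\theta\tag{9}$$
and derive a contradiction.

By (1), $R\le1$, so $\theta\le1$. By (8), $j\rho\le K+k\psi\le k\log(2k)$. Hence $\theta^j\in[(2k)^{-k},1]$ for every $j\le J$.

*Construction.* Draw $X_1,\dots,X_{k-w}$ independently from $\mu$ and mask the first $w$, noting that $w\le k/2$. Every score is now at most $k-2w<\alpha k$.

The rounds are numbered $J,J-1,\dots,1$. Round $j$ splits the entries $X_i$ with $(j-1)m<i\le\min\{jm,w\}$. We first remove their masks, which leaves $(j-1)m$ masked entries, and we set
$$\mathcal S_j=\{h\in\mathcal F:\text{the score under }h\text{ is now at least }\alpha k-m\}.$$
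We then draw the twin of each such $X_i$ from $\nu_i=\mu(\,\cdot\mid\mathcal C_{\mathcal S_j}(X_i))$, using fresh randomness.

By (5) outside $\mathcal S_j$ and (6) inside it, every score is still below $\alpha k$ after the round. To contradict the choice of $\mathcal F$, it remains to show that the final $k$ keys are distinct with positive probability.

*Disturbed functions.* Say that twin $i$ *disturbs* $h$ if $(h\nu_i)(b)>(h\mu)(b)+k^{-2}$ for some bin $b$. Pinsker's inequality then gives $D(h\nu_i\|h\mu)\ge k^{-4}$. By Lemma 5, a twin $i$ of round $j$ disturbs at most
$$\frac{k^4}{R}D(\nu_i\|\mu)=\frac{k^4}{R}\log\frac1{\mu(\mathcal C_{\mathcal S_j}(X_i))}\tag{10}$$
functions.

*Undisturbed functions.* Let $\mathcal S_j^\circ$ consist of the members of $\mathcal S_j$ that were not disturbed before round $j$. Fix $h$ and define the distribution
$$\pi(b)=\frac{(h\mu)(b)+k^{-2}}{1+1/k}.$$
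Reveal, one at a time, the $t\le k$ keys drawn before round $j$. Whether a twin disturbs $h$ is determined before that twin is drawn. An initial key, or a twin that does not disturb $h$, falls in bin $b$ with conditional probability at most $(1+1/k)\pi(b)$. Hence, for any bins $b_1,\dots,b_t$,
$$\Pr(h\text{ is undisturbed and the keys fall in }b_1,\dots,b_t)\le e\prod_{r=1}^t\pi(b_r).$$
Membership in $\mathcal S_j$ depends only on these bins. By Markov's inequality, Lemma 3 with $u=(j-1)m$, and (8),
$$\Pr(h\in\mathcal S_j^\circ)\le8ek\,2^{(k-(j-1)m)\psi-\tau(\alpha k-m)}\le8ek\,2^{-j\rho}\le8ek^{-3}\theta^j.$$

*Counting.* By Markov's inequality, Lemma 4 and a union bound, the following two statements hold together with probability at least $3/4$.

1. For every $j\le J$, we have $|\mathcal S_j^\circ|\le\theta^jN/2$.
2. For every $j\le J$, each $X_i$ split in round $j$ satisfies the conclusion of Lemma 4 with $\phi=\theta^j$.

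On this event we claim that $|\mathcal S_j|\le\theta^jN$ for all $j$. Suppose that the claim holds for the earlier rounds $j'>j$. By statement 2, (10) and (9), each twin of those rounds disturbs at most
$$k^6\theta^{j+1}N/R\le\theta^jN/k$$
functions. There are at most $k/2$ twins, so at most $\theta^jN/2$ functions are disturbed before round $j$. Adding statement 1 proves the claim for round $j$.

Every cell used therefore has measure at least
$$2^{-k^2\theta N}\ge2^{-RN}\ge n^{-1/8}.$$
Every draw thus has masses at most $n^{-3/8}\le k^{-3}$. By (7), the keys are distinct with probability at least $3/4-1/k>0$. ∎

Combining Lemmas 6 and 7 with the upper bounds of Section III gives the first two theorems.

**Theorem 1.** *For all sufficiently large $k$, all $n\ge k^2$ and all $0<\alpha\le1$,*
$$\max\{K,B\}+\frac{\min\{K,B\}}{1+e}-O(\log k)\le\log N^*(n,k,\alpha)\le K+B+O(\log k).\tag{11}$$
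*If $\alpha>1/e$, then also*
$$\log N^*(n,k,\alpha)\ge K+B-\frac{(1-\alpha)k}{2}\log\frac{2}{1-\alpha}-O(\log k),\tag{12}$$
*where the third term is zero at $\alpha=1$.*

*Proof:* The upper bound is Lemma 2. For $\alpha\le1/e$, the lower bound is (1). If $\alpha>1-1/k$, we lower it to $1-1/k$. This cannot increase $N^*$, and it changes the bounds by $O(\log k)$.

A family of size $N$ is a scheme with $s=0$ and length $\lceil\log N\rceil$. Lemma 6 therefore proves (11) when $B\le K$. It also proves both lower bounds when $n<k^8$, since then $B=O(\log k)$.

Now let $n\ge k^8$. For (11) with $B>K$, take $m=\lfloor K/(\tau+\psi)\rfloor$ and $\rho=\psi m$. If $m=0$, then $K=O(\log k)$ and (1) suffices. Otherwise Lemma 7 applies, because (8) reduces to $(\tau+\psi)m\le K$. By (4), $\rho\ge K/(1+e)-O(\log k)$.

For (12), apply Lemma 7 with $m=w$ and $\rho=K-\tau w$, and use $\tau\le\log\frac2{1-\alpha}$. ∎

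**Theorem 2.** *For all sufficiently large $k$, all $n\ge k^2$, all $s\ge0$ and all $1/e<\alpha\le1$,*
$$K+\frac{\min\{K,B_s\}}{1+e}-O(\log k)\le L_s^*(n,k,\alpha)\le K+B_s+O(\log k).$$
*In particular, for fixed $\alpha>1/e$, we have $L_s^*=K+o(k)$ if and only if $s\ge\log\log n-o(k)$.*

*Proof:* Apply Lemmas 2 and 6, treating $\alpha>1-1/k$ as in the previous proof. For fixed $\alpha>1/e$, we have $K=\Theta(k)$. ∎

### C. Optimality of Time Sharing

When $B_s$ is much larger than $k$, every useful description costs nearly $B_s$ bits on some inputs. The encoder should then pay this cost as rarely as possible and hash perfectly whenever it does. To prove this for decoders with local coins as well, we round them to ordinary functions.

**Lemma 8.** *Let each key $x$ choose its bin independently from a distribution $p_x$. Let $\hat h(x)$ be the bin $b$ with $p_x(b)>1/2$ if there is one, and bin 1 otherwise. If the expected number of isolated keys of a $k$-set $\mathcal A$ is at least $(1-\beta)k$, then $\sigma(\mathcal A,\hat h)\ge(1-4\beta)k$.*

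*Proof:* Call bin $b$ *owned* if exactly one $x\in\mathcal A$ has $p_x(b)>1/2$. We claim that an unowned bin receives exactly one key with probability at most $1/2$.

If no key has $p_x(b)>1/2$, the load is odd with probability $\frac12\big(1-\prod_{x\in\mathcal A}(1-2p_x(b))\big)\le\frac12$. If at least two do, fix two of them and condition on all other keys. A load of one then requires either that exactly one of the two enters the bin or that neither does, depending on the conditioning. Each of these events has probability below $1/2$.

The number $u$ of unowned bins therefore satisfies $u\le2\beta k$. If $u=0$, then $\hat h$ is injective on $\mathcal A$. Otherwise every owned bin, except possibly bin 1, holds exactly one key under $\hat h$. Hence $\sigma(\mathcal A,\hat h)\ge k-u-1\ge k-2u$. ∎

**Theorem 3.** *Let $k$ be sufficiently large and $B_s\ge20k$. Put*
$$\Lambda=k\log e+B_s,\qquad\Delta=\frac{k^2}{B_s}\log\frac{B_s}{k}+\log k.$$
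*Then, for every $\alpha\in[0,1]$,*
$$L_s^*(n,k,\alpha)=\alpha\Lambda\pm O(\Delta),\qquad\tilde L_s^*(n,k,\alpha)=\lambda_k(\alpha)\Lambda\pm O(\Delta).$$

*Proof:* The upper bounds are (3). We prove the two lower bounds together. Let $\alpha_0=0$ for ordinary decoders, whose distributions are point masses, and let $\alpha_0=\alpha_k$ for decoders with local coins. Let $a_i(\mathcal A)$ be the expected fraction of $\mathcal A$ isolated under description $i$.

*Short descriptions.* Put $\Lambda_0=B_s-\log(4k\log B_s)$. By (2), at most $\log n/(4k\log B_s)$ descriptions have length at most $\Lambda_0$. For each of these, round every bin probability of every key down to a multiple of $1/(kB_s)$. A distribution has at most $B_s^{2k}$ possible roundings, so the keys fall into at most $\sqrt n$ classes. Let $\mathcal U$ be a class with at least $\sqrt n$ keys. We claim that
$$a_i(\mathcal A)\le\alpha_0+2/B_s\qquad\text{whenever }\ell_i\le\Lambda_0\text{ and }\mathcal A\subset\mathcal U.\tag{13}$$

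For an ordinary decoder, $h_i$ is constant on $\mathcal U$, so $a_i(\mathcal A)=0$. With local coins, the distributions of the keys in $\mathcal U$ are within total variation distance $1/B_s$ of a single distribution $\pi$. Independent draws from $\pi$ isolate an expected fraction $\sum_b\pi(b)(1-\pi(b))^{k-1}\le\alpha_k$. Moving one key changes the number of isolated keys by at most two, so a coupling proves (13).

*Longer descriptions.* Put $\beta=1-\Lambda_0/\Lambda$, which is at most $1/8$ because $B_s\ge20k$. Let
$$\Lambda_1=\min\{\Lambda,\ \log N^*(|\mathcal U|,k,1-4\beta)-s-1\}.$$
By (12),
$$\Lambda_1\ge\Lambda-O\big(k\beta\log(1/\beta)+\log k\big)\ge\Lambda-O(\Delta).$$
The last step holds because $\beta=\Theta(k/B_s)$ if $\log\log B_s\le k$, while $k\beta\log(1/\beta)=O(1)$ otherwise. We may assume $\Lambda_1>0$, since otherwise there is nothing to prove.

By (2), fewer than $N^*(|\mathcal U|,k,1-4\beta)$ descriptions have length at most $\Lambda_1$. Their rounded functions from Lemma 8 therefore all fail to be $(1-4\beta)$-perfect for some $k$-set $\mathcal A\subset\mathcal U$. For this set,
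$$a_i(\mathcal A)<1-\beta\qquad\text{whenever }\ell_i\le\Lambda_1.\tag{14}$$

*Averaging.* Let $r_i=(a_i(\mathcal A)-\alpha_0)/(1-\alpha_0)$, so that $r_i\le a_i(\mathcal A)\le1$. There are three cases.

- If $\ell_i\le\Lambda_0$, then $\Lambda_1r_i\le4\Lambda/B_s\le5$ by (13).
- If $\Lambda_0<\ell_i\le\Lambda_1$, then $\Lambda_1r_i\le\Lambda(1-\beta)=\Lambda_0<\ell_i$ by (14).
- If $\ell_i>\Lambda_1$, then $\Lambda_1r_i<\ell_i$.

Thus $\ell_i\ge\Lambda_1r_i-5$ for every description. On input $\mathcal A$, the mean of $a_i(\mathcal A)$ is at least $\alpha$. The expected length is therefore at least $\Lambda_1(\alpha-\alpha_0)^+/(1-\alpha_0)-5$. ∎

## VI. Conclusion

For $\alpha>1/e$, allowing collisions does not let a deterministic scheme hide the cost of the universe inside the cost of the keys, or the reverse. Up to $O(\log k)$ bits, it pays the larger cost in full and at least a $1/(1+e)$ fraction of the smaller. About $\log\log n$ common random bits are necessary and sufficient to remove this overhead. When the shortfall is much larger than $k$, time sharing with perfect hashing is optimal to within $o(k)$ bits.

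We have not determined whether the factor $1/(1+e)$ in Theorem 1 can be replaced by 1 for fixed $\alpha\in(1/e,1)$. The loss comes from (5), which allows for the possibility that every twin is isolated.
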